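# A Sharp Worst-Case Limit on Gain Tuning in Orthogonal Basis Formation Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how far the choice of gains can improve the disturbance rejection of the orthogonal basis formation controller of Liu and de Queiroz. Performance is measured by the $H_\infty$ gain of the linearized $N$-agent system, with the fastest rate normalized to one. We consider 3D Henneberg formations in which every agent follows agents with nearby labels, local sensitivities are bounded, and static errors grow at most linearly along the formation. For all such formations, an explicit hierarchical choice of gains keeps the amplification below
$$N^{(1/2+o(1))\ln N/\ln\ln N}.$$
We then construct formations of this kind, with bounded edge lengths and tetrahedron volumes bounded away from zero, on which no choice of gains does better. The worst-case growth law, including the constant $1/2$, is therefore exact. On these formations, gains that stay within a polynomial ratio of one another give at least stretched-exponential amplification.

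**Keywords:** Formation Control; Orthogonal Basis; String Instability; Gain Tuning; Performance Limits.

## 1 Introduction

Formation shape control asks a team of mobile agents to reach a prescribed geometric figure using relative measurements. The orthogonal basis controller of Liu and de Queiroz (2020) solves this problem in 3D with a leader-follower architecture. Each ordinary follower senses three earlier agents and regulates three variables along mutually orthogonal directions. The convergence theorems allow any number $N$ of agents and any positive gains, and local exponential stability is offered as the source of robustness. This leaves open how quickly robustness is lost as $N$ grows, and how much can be recovered by choosing the gains well.

Later work on directed formations has mostly addressed convergence. In Mirzaeedodangeh et al. (2024), the orthogonal variables were replaced by bispherical coordinates. In Theran et al. (2025), a local stability test was given for general directed graphs. Earlier, Tanner et al. (2004) bounded error propagation by composing input-to-state gains along the graph. Bounds obtained in this way can grow exponentially with its depth.

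More is known for vehicle platoons. In Seiler et al. (2004), identical predecessor-following controllers were shown to amplify disturbances exponentially. In Middleton and Braslavsky (2010), string instability was extended to heterogeneous controllers with limited communication range, under conditions that are uniform along the string. Lateral error amplification under onboard sensing was recently studied in Li et al. (2026). Heterogeneity can also help, as shown in Khatir and Davison (2004), Lestas and Vinnicombe (2007), and Barooah et al. (2009). These results concern platoon models, and they do not identify the best performance of a formation controller over all gains.

In this paper, we solve that optimization problem asymptotically, in the worst case, for the linearized orthogonal basis controller. Suppose that agents follow predecessors with nearby labels, local sensitivities are bounded, and static errors grow at most like the $d$th power of the label difference (Assumption 1). We give gains whose amplification $\mathcal A$ satisfies
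$$\ln\mathcal A\le\Big(\frac d2+o(1)\Big)\frac{\ln^2N}{\ln\ln N}.$$
This applies with $d=1$ to the chain of regular tetrahedrons, where almost every uniform tuning gives exponential amplification. We then construct uniformly non-degenerate formations with $d=1$ on which the reverse inequality holds for all gains. Thus tuning can always remove the exponential growth in this class, but cannot always make the growth polynomial. To our knowledge, neither bound was previously known.

Some ingredients have precedents. Our gains depend on the divisibility of an index, a pattern related to the step-size schedules of Lebedev and Finogenov (1971) and Altschuler and Parrilo (2023). The lower bound treats time constants as masses on a string, in the spirit of Kac and Krein (1974). Its use of harmonic measure is akin to the Bode and Poisson integral arguments of the platoon literature.

## 2 Background Material

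We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. An *interval* is a set of consecutive integers, and its length $|J|$ is its cardinality. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

### 2.1 Henneberg Frameworks

A *3D Henneberg framework* consists of desired positions $p_1^*,\dots,p_N^*\in\mathbb R^3$ and a directed graph. Agent 2 follows agent 1, and agent 3 follows agents 1 and 2. Each agent $l\ge4$, called a *follower* below, follows any three agents $i<j<k<l$. We always assume that $p_i^*,p_j^*,p_k^*$ are not collinear. The framework is *non-degenerate* if every such tetrahedron $ijkl$ has nonzero volume.

### 2.2 Orthogonal Basis Controller

For follower $l$, put $a=p_j-p_i$, $b=p_k-p_i$, and $q=p_l-p_i$. The projection variables of Liu and de Queiroz (2020) are
$$\zeta_l=q\cdot a,\qquad \varphi_l=q\cdot\big((a\times b)\times a\big)=\|a\|^2(q\cdot b)-(a\cdot b)(q\cdot a),\qquad \vartheta_l=-q\cdot(a\times b).\tag{1}$$
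With a tilde denoting the deviation from the desired value, their control law is
$$u_l=-\mu_l\tilde\zeta_l\,a-\nu_l\tilde\varphi_l\,(a\times b)\times a+\lambda_l\tilde\vartheta_l\,a\times b,\qquad \mu_l,\nu_l,\lambda_l>0.\tag{2}$$
The vectors $a$, $(a\times b)\times a$, and $a\times b$ form the *orthogonal basis* of agent $l$. The original law normalizes $a\times b$ when $\{i,j,k\}=\{1,2,3\}$. Those three agents will be at rest here, so the normalization only rescales the gains.

### 2.3 A Result on Analytic Functions

We need the following case of the two-constants theorem (Ransford, 1995, Section 4.3).

**Lemma 1.** *Let $f$ be analytic near the half-disc $\{|s|\le R,\ \operatorname{Re}s\le0\}$. Suppose $|f|\le M_1$ on the diameter and $|f|\le M_2$ on the arc, where $M_1,M_2\ge1$. Then, for $0<\sigma<R$,*
$$\ln|f(-\sigma)|\le\ln M_1+\frac{4\sigma}{\pi R}\ln M_2 .$$

The coefficient bounds the harmonic measure of the arc at $-\sigma$, which is $(4/\pi)\arctan(\sigma/R)$.

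## 3 Problem Statement

Let agents 1, 2, 3 rest at their desired positions. Let the followers obey $\dot p_l=u_l+w_l$, where $w_l$ is a disturbance. All our results concern the linearization of this system at $p^*$.

Let $x_l$ be the displacement of agent $l$. Given the displacements of its neighbors, exactly one displacement of agent $l$ leaves (1) unchanged to first order. Write it as $\sum_iP_{li}x_i$. The $3\times3$ matrices $P_{li}$ do not depend on the gains. Linearizing (2) gives
$$\dot x_l=-T_l^{-1}\Big(x_l-\sum_iP_{li}x_i\Big)+w_l.\tag{3}$$
Here $T_l^{-1}$ is diagonal in the orthogonal basis, with eigenvalues
$$\mu_l\|a\|^2,\qquad\nu_l\|(a\times b)\times a\|^2,\qquad\lambda_l\|a\times b\|^2\tag{4}$$
evaluated at $p^*$. We call these the *rates* of agent $l$, and their reciprocals its *time constants*. Choosing the gains is the same as choosing $3N-9$ arbitrary positive time constants. Let $\tau_{\min}$ and $\tau_{\max}$ be the smallest and the largest.

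Stack the followers, so that $P$ is strictly block lower triangular and $T$ is block diagonal. Define
$$G(s)=(I-P+sT)^{-1}.$$
The transfer matrix from $w$ to $x$ is $G(s)T$. The matrix $G(s)$ itself maps errors in the commanded positions, such as those caused by sensor noise, to $x$. We define the *amplification*, the *noise gain*, and the *spread* by
$$\mathcal A=\frac1{\tau_{\min}}\sup_{\operatorname{Re}s\ge0}\|G(s)T\|,\qquad \mathcal B=\sup_{\operatorname{Re}s\ge0}\|G(s)\|,\qquad\kappa=\frac{\tau_{\max}}{\tau_{\min}}.$$
None of these changes when all gains are multiplied by the same number. In particular, $\mathcal A$ is the $H_\infty$ gain of (3) when the fastest rate equals one. Since the diagonal blocks of $G(0)T$ are the $T_l$,
$$\max(\mathcal B,\kappa)\le\mathcal A\le\kappa\mathcal B.\tag{5}$$

Our objective is to minimize $\mathcal A$ over all gains. No tuning affects the static response $G(0)$, and $\mathcal A\ge\|G(0)\|$. A positive result therefore needs a condition on $G(0)$.

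**Assumption 1.** There are an integer $W$ and constants $Q\ge2$, $d>0$, independent of $N$, such that:

(i) every follower has its neighbors among the $W$ preceding agents;

(ii) $\sum_i\|P_{li}\|\le Q$ for every follower $l$;

(iii) $\|G_{lj}(0)\|\le Q(1+l-j)^d$ for all followers $j\le l$.

The value $d=1$ is the natural one for a straight chain, where a small tilt displaces later agents in proportion to their distance.

**Remark 1.** The normalized projection errors are $(I-P)x$. Under Assumption 1, both $I-P$ and its inverse have norms polynomial in $N$. Using these errors as the output thus changes $\ln\mathcal A$ by only $O(\ln N)$.

## 4 Scalar Channels

The lower bound rests on a scalar subsystem that persists for every choice of gains. Select followers $l_1<\dots<l_n$, and for each one a unit vector parallel to a member of its orthogonal basis. Consider the displacements in which these followers move along the selected vectors and all other agents stay at rest. We call this $n$-dimensional space a *channel* if it is invariant under $P$.

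A channel is also invariant under $T$, and hence under $G(s)$. Let $H(s)$ be the $n\times n$ matrix of $G(s)$ on the channel, and let $h_{ij}=H_{ij}(0)$. The matrix $H(s)$ is lower triangular, $h_{ii}=1$, and $|H_{ij}(s)|\le\mathcal B$ for $\operatorname{Re}s\ge0$. For $\gamma\ge1$, we say that the channel is *$\gamma$-positive* if
$$\gamma^{-1}(1+i-j)\le h_{ij}\le\gamma(1+i-j),\qquad1\le j\le i\le n.\tag{6}$$

The simplest example is a flat *ribbon* in space. Each follower senses its three predecessors, and $p_l^*=p_{l-1}^*+p_{l-2}^*-p_{l-3}^*$. Displacements normal to the plane form a channel, on which $(Px)_l=x_{l-1}+x_{l-2}-x_{l-3}$. Hence $h_{ij}=\lfloor(i-j)/2\rfloor+1$, and the channel is 2-positive.

The ribbon is degenerate. To obtain a non-degenerate example, we start from the *tetrahelix*. This is the helical chain in which each follower senses its three predecessors and forms a regular tetrahedron with them.

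**Lemma 2.** *The tetrahelix satisfies Assumption 1 with $d=1$. If all followers use the same triple of rates, then for almost every triple there is $c>0$ such that $\mathcal B\ge ce^{cN}$.* (The proof is in Appendix A.1.)

Fix a small $\varepsilon>0$ and put $z=(1,0,\varepsilon)$. Define three rows of agents with desired positions
$$\mathsf O_t=tz,\qquad\mathsf R_t=tz+(0,1,0),\qquad\mathsf M_t=tz+(1,0,3\varepsilon).$$
Beside them place a tetrahelix $\mathsf S_1,\mathsf S_2,\dots$ with axis parallel to $z$, scaled to advance by $z$ per agent. Label $\mathsf S_1,\mathsf S_2,\mathsf S_3$ first. Then, in rounds $t=4,5,\dots$, label $\mathsf S_t,\mathsf O_t,\mathsf R_{t-3},\mathsf M_{t-3}$ in this order. The neighbors are as follows.

- $\mathsf S_t$ follows $\mathsf S_{t-3},\mathsf S_{t-2},\mathsf S_{t-1}$.
- For $t\ge5$, $\mathsf R_t$ follows $(i,j,k)=(\mathsf O_{t-1},\mathsf O_t,\mathsf M_{t-1})$.
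- For $t\ge5$, $\mathsf M_t$ follows $(i,j,k)=(\mathsf O_t,\mathsf M_{t-3},\mathsf R_t)$.
- Every other agent of round $t$ follows a face of $\mathsf S_{t-3}\mathsf S_{t-2}\mathsf S_{t-1}\mathsf S_t$ with which it spans the largest volume.

The listed triples are in increasing order of labels. Let $\mathcal F_N$ be the framework formed by the first $N$ agents.

**Lemma 3.** *For every sufficiently small fixed $\varepsilon>0$, the frameworks $\mathcal F_N$ have bounded edge lengths and tetrahedron volumes bounded away from zero. They satisfy Assumption 1 with $d=1$ and have a $\gamma$-positive channel of dimension $N/2-O(1)$. All constants are independent of $N$.* (The proof is in Appendix A.2.)

## 5 Gain Selection

### 5.1 Tuning Law

Let Assumption 1 hold, and put $r=W\lceil\ln N\rceil$. Choose $C_1=C_1(W,Q,d)$ such that, for all $N\ge4$,
$$\Gamma:=N^{C_1}\ge\max\big(Q^r,\ 2WQ^2N^d\big).$$
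For an integer $m\ge2$, define
$$E=Qe^{2C_1m},\qquad D=4Qr^{d+1}mE,\qquad\rho_0=1,\qquad\rho_v=Dm^{vd}\rho_{v-1}.\tag{7}$$

Divide the followers into consecutive groups of $r$ agents, numbered $1,2,\dots$. The last group may be incomplete. A group has *level* $v$ if $m^v$ is the largest power of $m$ dividing its number. Using (4), choose the gains so that
$$T_l=\rho_vI\quad\text{for every agent }l\text{ in a group of level }v.\tag{8}$$

The design ensures that, at any given frequency, the groups of only one level amplify significantly. Faster groups respond almost statically, while slower groups remove the growth accumulated before them.

### 5.2 Preliminary Analysis

We first bound the noise gain of this design.

**Lemma 4.** *Under Assumption 1, the gains (8) give $\mathcal B\le N^{2C_1m+1}$.*

**Proof.** Fix $s$ with $\operatorname{Re}s\ge0$ and a unit vector $\eta$ supported at one follower $j$. Let $\tau_l$ be the time constant of agent $l$. Then $x=G(s)\eta$ satisfies
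$$(1+s\tau_l)x_l=\sum_iP_{li}x_i+\eta_l.\tag{9}$$
Set $x_l=0$ for $l<4$ and $\hat x_l=\max_{l-W<i\le l}\|x_i\|$.

Let $v$ be the largest occurring level with $|s|\rho_v<E$, or $v=0$ if there is none. Call a group *slow* if its level exceeds $v$. Partition the followers into *segments*: the groups of level at least $v$, and the stretches that remain. There are no stretches if $v=0$.

For a segment $J=(l_0,l_1]$, put $U=\hat x_{l_0}+1$ if $j\in J$, and $U=\hat x_{l_0}$ otherwise. We claim that
$$X:=\max_{l\in J}\|x_l\|\le\Gamma U.\tag{10}$$

If $J$ is a group, then $|1+s\tau_l|\ge1$ and (9) give $\hat x_l\le Q\hat x_{l-1}+\|\eta_l\|$. Hence $X\le Q^rU$.

If $J$ is a stretch, then $|J|\le rm^v$, and $J$ contains at most $m^{v-i}$ groups of each level $i<v$. Since $D\ge2m$,
$$\sum_{l\in J}\tau_l\le r\sum_{i<v}m^{v-i}\rho_i\le2rm\rho_{v-1}.$$
On $J$, equation (9) reads $(I-P_J)x_J=f-sT_Jx_J$, where $P_J$ and $T_J$ are principal blocks. The vector $f$ collects $\eta$ and the terms from earlier agents, so $\sum_l\|f_l\|\le WQU$. By triangularity, $(I-P_J)^{-1}$ is a principal block of $G(0)$. Therefore
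$$X\le Q|J|^d\big(WQU+2rm\rho_{v-1}|s|X\big).$$
By (7) and $|s|\rho_v<E$, the coefficient of $X$ on the right is at most $2Qr^{d+1}mE/D=1/2$. Thus $X\le2WQ^2N^dU$, which completes the proof of (10).

Now let $J$ be a slow group that does not contain $j$. There $|1+s\tau_l|\ge E$, so $\|x_l\|\le(Q/E)\hat x_{l-1}$. Thus $\hat x_l$ does not increase on $J$, and it shrinks by the factor $Q/E$ every $W$ steps. If the group is complete, then
$$\hat x_{l_1}\le(Q/E)^{r/W}\hat x_{l_0}\le\Gamma^{-2m}\hat x_{l_0}.\tag{11}$$

Any run of segments without a slow group has at most $2m-1$ members. Starting from the segment containing $j$, inequality (10) therefore gives $\|x_l\|\le\Gamma^{2m}$ until the next slow group. By (11), $\hat x\le1$ on leaving that group, and the argument repeats. Every block of $G(s)$ thus has norm at most $\Gamma^{2m}$, so $\|G(s)\|\le N\Gamma^{2m}$. $\square$

For the rest of this subsection, the gains are arbitrary and the framework has a $\gamma$-positive channel. Indices refer to the channel, whose time constants are $\tau_1,\dots,\tau_n$. For an interval $J$, write
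$$\tau(J)=\sum_{i\in J}\tau_i,\qquad\bar\tau_J=\max_{i\in J}\tau_i .$$
We assume $n\ge3\gamma^2$ and put $\beta=\ln\mathcal B$. Then $\mathcal B\ge h_{n1}\ge3\gamma$, so $\beta\ge1$. We study $H$ on the negative real axis through $F_{ij}(\sigma):=H_{ij}(-\sigma)$.

**Lemma 5.** *Let $I=[j,i]$. Then $H_{ij}$ is analytic for $|s|<1/\bar\tau_I$, and $|H_{ij}(s)|\le F_{ij}(|s|)$ there. If $I$ contains $2k$ disjoint intervals $J$, each of length $\ell$ and with $\tau(J)\ge M$, then*
$$F_{ij}(\sigma)\ge\gamma^{-1}(\sigma\ell M/\gamma)^k,\qquad0<\sigma<1/\bar\tau_I.\tag{12}$$

**Proof.** By triangularity, we may restrict all matrices to $I$. The matrix $H(0)\operatorname{diag}(\tau)$ is triangular with spectral radius $\bar\tau_I$. For $|s|<1/\bar\tau_I$, the Neumann series gives
$$H_{ij}(s)=\sum_{k\ge0}(-s)^k\sum_{j\le i_1\le\dots\le i_k\le i}h_{ii_k}\tau_{i_k}\cdots h_{i_2i_1}\tau_{i_1}h_{i_1j}.$$
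All inner terms are positive, which proves the first assertion.

For (12), keep only the terms in which $i_1,\dots,i_k$ lie in the first, third, …, $(2k-1)$th of the given intervals, from left to right. By (6), $h_{i_1j}\ge1/\gamma$. Each of the other $k$ factors $h$ spans an unused interval and is at least $\ell/\gamma$. $\square$

The growth in (12) occurs in the left half-plane, where $\mathcal B$ gives no direct bound. The next lemma carries the bound there.

**Lemma 6.** *There is $\Omega=C\ln^4n$, with $C$ depending only on $\gamma$, such that every interval $I=[j,i]$ satisfies*
$$F_{ij}\big(1/(\Omega\bar\tau_I)\big)\le\mathcal B^2 .$$

**Proof.** Let $\Omega>2$ and suppose the inequality fails. Since $F_{ij}(0)\le\mathcal B$, there is $0<\sigma<1/(\Omega\bar\tau_I)$ with $F_{ij}(\sigma)=\mathcal B^2$. Put $R=\Omega\sigma/2$, so that $R\bar\tau_I\le1/2$. We bound $F_{ij}(R)$ by cutting $I$ into pieces.

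Call an interval $J\subseteq I$ *heavy* if $\sigma|J|\tau(J)>e\gamma$. If there are $2k$ disjoint heavy intervals of equal length, then (12) gives $e^k\le\gamma\mathcal B^2\le\mathcal B^3$. So there are at most $6\beta+1\le7\beta$ disjoint heavy intervals of any one length.

Split $I$ into at most $1+\log_2n$ intervals whose lengths are powers of two. Repeatedly bisect every heavy piece that is not a singleton. The bisected pieces of any one length are disjoint. We therefore end with at most $9\beta\log_2n$ pieces, each a singleton or not heavy.

Next, let $K=\lceil\gamma\sqrt{e\Omega}\,\rceil$ and refine each piece $J$ that is not heavy. For $k=1,\dots,K$, mark the first index at which the running count reaches $k|J|/K$. Also mark the first index at which the running sum of time constants reaches $k\tau(J)/K$. The marked singletons and the unmarked runs form at most $4K$ pieces. Each unmarked run $J'$ has $|J'|\le|J|/K$ and $\tau(J')\le\tau(J)/K$, so
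$$\gamma R|J'|\tau(J')\le\frac{e\gamma^2\Omega}{2K^2}\le\frac12 .$$

We now have at most $36K\beta\log_2n$ pieces. Each piece $J$ satisfies
$$R\sum_{k\in J,\ k\le l}h_{lk}\tau_k\le\frac12\qquad(l\in J).\tag{13}$$
For singletons, this follows from $h_{ll}=1$ and $R\bar\tau_I\le1/2$.

The series in Lemma 5 gives
$$F_{lj}(R)=h_{lj}+R\sum_{k=j}^lh_{lk}\tau_kF_{kj}(R).$$
Suppose $\Phi\ge1$ bounds $F_{kj}(R)$ on all pieces before $J$. By (6) and (13),
$$\max_{l\in J}F_{lj}(R)\le2\gamma n+\gamma n^2\Phi\le n^3\Phi .$$
Passing through all the pieces yields
$$\ln F_{ij}(R)\le C_2\,\beta\sqrt\Omega\,\ln^2n,$$
where $C_2\ge1$ depends only on $\gamma$.

Finally, apply Lemma 1 to $H_{ij}$ with $M_1=\mathcal B$ and $M_2=F_{ij}(R)$. Since $\sigma/R=2/\Omega$,
$$2\beta=\ln F_{ij}(\sigma)\le\beta+\frac{3C_2\ln^2n}{\sqrt\Omega}\,\beta .$$
This is false for $\Omega=16C_2^2\ln^4n$. $\square$

**Lemma 7.** *(i) For all positive integers $k,L$ with $(2k)^L\le n$,*
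$$\ln\kappa+\frac{3L}k\ln\mathcal B\ \ge\ \frac{L(L-1)}2\ln(2k)-L\ln(\gamma\Omega).\tag{14}$$

*(ii) If the time constants on an interval of length $n'$ are within a factor $\kappa'$ of one another, then $\ln\mathcal B\ge cn'/(\sqrt{\kappa'}\ln^2n)$, where $c$ depends only on $\gamma$.*

**Proof.** (i) Let $\theta(\ell)$ be the minimum of $\bar\tau_J$ over all intervals $J$ of length $\ell$. For $2k\ell\le n$, take an interval $I$ attaining $\theta(2k\ell)$ and cut it into $2k$ intervals of length $\ell$. Each has $\tau(J)\ge\theta(\ell)$. Lemmas 5 and 6 give
$$\Big(\frac{\ell\,\theta(\ell)}{\gamma\Omega\,\theta(2k\ell)}\Big)^k\le\gamma\mathcal B^2\le\mathcal B^3,\qquad\text{so}\qquad\frac{\theta(2k\ell)}{\theta(\ell)}\ge\frac{\ell}{\gamma\Omega\,\mathcal B^{3/k}}.$$
Multiply these inequalities for $\ell=1,2k,\dots,(2k)^{L-1}$, and use $\theta((2k)^L)/\theta(1)\le\kappa$.

(ii) Call the interval $I$. Put $\ell=\lceil\sqrt{e\gamma\Omega\kappa'}\,\rceil$, $k=\lfloor n'/(2\ell)\rfloor$, and $M=\ell\bar\tau_I/\kappa'$. Lemmas 5 and 6 give $e^k\le\mathcal B^3$. Hence $n'/(2\ell)\le3\beta+1\le4\beta$. $\square$

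### 5.3 Main Results

We can now state the upper bound and the matching lower bound.

**Theorem 1.** *Under Assumption 1, the gains (8) with $m=\lceil\ln N/(\ln\ln N)^2\rceil$ give*
$$\ln\mathcal A\le\Big(\frac d2+o(1)\Big)\frac{\ln^2N}{\ln\ln N}\qquad(N\to\infty).$$
*With $m=2$, they give $\mathcal B\le N^C$ and $\ln\kappa\le C\ln^2N$. The constants and the $o(1)$ term depend only on $W,Q,d$.*

**Proof.** The highest level $L$ is at most $\ln N/\ln m$, and $\ln D\le C(m+\ln\ln N)$. By (7),
$$\ln\kappa=L\ln D+\frac{dL(L+1)}2\ln m\le\frac d2\,\frac{\ln^2N}{\ln m}+C(m+\ln\ln N)\ln N .$$
Together with Lemma 4, this proves the statement for $m=2$.

By (5) and Lemma 4, the same bound holds for $\ln\mathcal A$ with a larger $C$. The other choice of $m$ has $\ln m\sim\ln\ln N$ and $m=o(\ln N/\ln\ln N)$, which proves the first statement. $\square$

**Theorem 2.** *If a framework has a $\gamma$-positive channel of dimension $n$, then every choice of positive gains satisfies*
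$$\ln\mathcal A\ge\Big(\frac12-o(1)\Big)\frac{\ln^2n}{\ln\ln n}\qquad(n\to\infty),$$
*where the $o(1)$ term depends only on $\gamma$. In particular, for the non-degenerate frameworks $\mathcal F_N$ of Lemma 3,*
$$\inf_{\mu_l,\nu_l,\lambda_l>0}\mathcal A=N^{(1/2+o(1))\ln N/\ln\ln N}.\tag{15}$$

**Proof.** In (14), take $k=\lceil\ln n\rceil$ and $L=\lfloor\ln n/\ln(2k)\rfloor$. By (5), the left side is at most $(1+3L/k)\ln\mathcal A$, and $L/k\to0$. On the right side, the first term is $(1/2+o(1))\ln^2n/\ln\ln n$ and the second is $O(\ln n)$. This proves the lower bound. Equation (15) then follows from Lemma 3 and Theorem 1 with $d=1$. $\square$

The usual ways of choosing gains fall far short of (15).

**Corollary 1.** *Suppose a framework has a $\gamma$-positive channel of dimension $n$, and fix $\alpha>0$. For large $n$, the following hold with $c=c(\gamma,\alpha)$.*

*(a) All gains satisfy $\ln\mathcal B\ge cn/(\sqrt\kappa\ln^2n)$.*

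*(b) If the rates are monotone along the channel, then $\ln\mathcal A\ge c\sqrt n/\ln n$.*

*(c) If $\kappa\le n^\alpha$, then $\ln\mathcal B\ge n^{1/(2\alpha+3)}$.*

*(d) If $\mathcal B\le n^\alpha$, then $\ln\kappa\ge c\ln^2n$.*

**Proof.** Part (a) is Lemma 7(ii) with $n'=n$.

For (b), the channel splits into at most $1+\ln\kappa$ intervals, on each of which the time constants are within a factor $e$. Lemma 7(ii), applied to the longest, gives $(1+\ln\kappa)\ln\mathcal B\ge cn/\ln^2n$. Now use (5).

For (c), take $L=\lfloor2\alpha\rfloor+3$ and $k=\lfloor n^{1/L}/2\rfloor$ in (14). This gives $(3L/k)\ln\mathcal B\ge(1/2-o(1))\ln n$, so $\ln\mathcal B\ge n^{1/L}$ for large $n$.

For (d), take $k=\lceil12\alpha\rceil$ and $L=\lfloor\ln n/\ln(2k)\rfloor$ in (14). This gives $\ln\kappa\ge(1/4-o(1))L\ln n$. $\square$

Part (d) shows that the design with $m=2$ is also optimal on $\mathcal F_N$, up to a constant factor in $\ln\kappa$, among designs with polynomial noise gain.

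**Remark 2.** On the ribbon, the lower bounds extend beyond (2). Consider any $C^1$ memoryless law that uses the relative positions of the three predecessors, vanishes on the ribbon, and commutes with rotations and reflections. Reflection symmetry decouples the linearized normal displacements. The normal input vanishes on rigid motions, so it is a multiple of $x_l-x_{l-1}-x_{l-2}+x_{l-3}$. If the linearization is exponentially stable, its normal part is therefore the ribbon channel with some positive rates.

**Remark 3.** Not every framework attains the bound of Theorem 1. Suppose the agents form layers and each follower senses only the preceding layer. Unit rates then give $G_{lj}(s)=(1+s)^{-k}G_{lj}(0)$, where $k$ counts the layers from $j$ to $l$ inclusive. The amplification is thus polynomial under Assumption 1.

## 6 Conclusion

This paper determined the worst-case limit of gain tuning for the linearized orthogonal basis controller. On formations satisfying Assumption 1 with $d=1$, hierarchical gains keep the amplification below $N^{(1/2+o(1))\ln N/\ln\ln N}$. On a uniformly non-degenerate family, no gains improve on this. The tuning changes neither the sensing graph nor the form of the control law.

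The design is asymptotic, and its constants have not been optimized for small teams. We do not know whether polynomial amplification can be achieved on the tetrahelix itself.

## Appendix A. Lemma Proofs

### A.1 Lemma 2

*Static response.* Conditions (i) and (ii) of Assumption 1 are clear. Take unit edges, and let $e_{ij}$ be the first-order change of $\|p_i-p_j\|^2$. For a follower $l$ with neighbors $i,j,k$, put $S=e_{ij}+e_{ik}+e_{jk}$. By (1), the equations $\delta\zeta_l=\delta\varphi_l=\delta\vartheta_l=0$ are equivalent to
$$e_{ij}+e_{il}-e_{jl}=0,\qquad S+2e_{il}-2e_{kl}=0,\qquad S+e_{il}+e_{jl}+e_{kl}=0 .$$
The last equation uses the symmetry of the volume in the six edges. Solving,
$$e_{kl}=-\tfrac13e_{ij},\qquad e_{jl}=-\tfrac12e_{ik}+\tfrac16e_{ij}-\tfrac12e_{jk},\qquad e_{il}=e_{jl}-e_{ij}.\tag{16}$$
Since $(i,j,k)=(l-3,l-2,l-1)$, these recursions show successively that $e_{l-1,l}$, $e_{l-2,l}$, and $e_{l-3,l}$ decay geometrically.

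Let $x=G(0)\eta$, where $\eta$ is a unit vector supported at follower $l_0$. A tetrahedron is infinitesimally rigid. Hence, for $l\ge l_0$, the displacements of agents $l-3,\dots,l$ agree with an infinitesimal rigid motion $\xi_l$ up to $O(e^{-c(l-l_0)})$. Consecutive tetrahedrons share a triangle. Thus the angular velocity of $\xi_{l+1}-\xi_l$, and its value at $p_l^*$, have the same order. Summing these differences gives
$$x_l=\xi(p_l^*)+O(e^{-c(l-l_0)}),\qquad l\ge l_0,\tag{17}$$
where $\xi(p)=v_0+\omega\times(p-p_{l_0}^*)$ with $v_0$ and $\omega$ bounded. This proves condition (iii) with $d=1$.

*Uniform rates.* Express each displacement in its agent's normalized basis. By screw symmetry, $P$ becomes block Toeplitz, with symbol $\Pi(y)=\sum_{k=1}^3P_{l,l-k}\,y^k$. Let $T_0=\operatorname{diag}(\tau_1,\tau_2,\tau_3)$ contain the common time constants, and put
$$\Delta(s,y)=\det\big(I-\Pi(y)+sT_0\big).$$
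Null vectors $\chi$ of this matrix correspond to solutions $x_l=y^{-l}\chi$ on the doubly infinite chain. Let $y_0=e^{\mathrm i\psi}$, where $\psi=\arccos(-2/3)$ is the twist angle of the helix.

For $s=0$, every bounded solution has zero edge changes by (16), so it is a complexified rigid motion. The bounded rigid motions are spanned by the translations and the rotation about the axis. Their values of $y$ are $1,1,y_0,\bar y_0$. Hence $I-\Pi(y_0)$ has rank two, and its null vector $\chi$ is a complex transverse translation.

The basis vectors are parallel to $a$, $b-a/2$, and $q-(a+b)/3$. All three have nonzero axial components. Since they are orthogonal, none is parallel to the axis, so all entries of $\chi$ are nonzero. Let $\chi'\ne0$ be a left null vector. By the adjugate formula, $\partial_s\Delta(0,y_0)$ is a nonzero multiple of $\sum_k\tau_k\chi'_k\chi_k$. It is therefore nonzero for almost every triple.

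A complex transverse rotation gives a solution of the form $(\chi''+l\chi)y_0^{-l}$. Thus $y_0$ is a multiple zero of $\Delta(0,\cdot)$, which is a nonzero polynomial because $\Delta(0,0)=1$. By the implicit function theorem, $\Delta=0$ has a branch
$$s(y)=s_0(y-y_0)^k+O(|y-y_0|^{k+1}),\qquad s_0\ne0,\quad k\ge2 .$$
The directions from $y_0$ into the unit disc fill an angle $\pi$. Hence $\operatorname{Re}s(y)>0$ for some $0<|y|<1$.

Restrict the corresponding solution to $4\le l\le N$. It satisfies $(I-P+sT)x=\eta$, where $\eta$ is supported on the first three followers and is bounded independently of $N$. Therefore $\mathcal B\ge c|y|^{-N}$. $\square$

### A.2 Lemma 3

*Geometry.* Edge lengths and label differences along edges are bounded by construction. For $t\ge5$, the tetrahedrons of $\mathsf R_t$ and $\mathsf M_t$ have volumes $\varepsilon/3$ and $\varepsilon$. Barycentric coordinates sum to one, so each agent attached to the tetrahelix spans at least a quarter of the volume of its regular tetrahedron. The neighbor triangles belong to finitely many congruence classes. Conditions (i) and (ii) of Assumption 1 follow.

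*Linearization.* Hold all agents at rest except $\mathsf R_t,\mathsf M_t$ with $t\ge5$. Write $(X_t,Y_t,Z_t)$ for the displacement of $\mathsf M_t$, and put $z^\perp=(-\varepsilon,0,1)$.

For $\mathsf R_t$, we have $a=z$, $b=(1,0,3\varepsilon)$, and $q=z+(0,1,0)$. Its basis is parallel to $z$, $z^\perp$, and $(0,1,0)$. Since $\delta a=0$, keeping (1) unchanged requires
$$z\cdot\delta q=0,\qquad(1+\varepsilon^2)\,\delta b_2+2\varepsilon\,z^\perp\!\cdot\delta q=0,\qquad z^\perp\!\cdot\delta b+2\varepsilon\,\delta q_2=0 .$$
Here $\delta b=(X_{t-1},Y_{t-1},Z_{t-1})$. The commanded displacement of $\mathsf R_t$ is therefore
$$\delta q=-\frac{Y_{t-1}}{2\varepsilon}\,z^\perp-\frac{Z_{t-1}-\varepsilon X_{t-1}}{2\varepsilon}\,(0,1,0).\tag{18}$$

For $\mathsf M_t$, we have $a=(-2,0,0)$, $b=(0,1,0)$, and $q=(1,0,3\varepsilon)$. Its basis is parallel to the coordinate axes. Keeping (1) unchanged requires
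$$\delta q_1=\frac{\delta a_1+3\varepsilon\,\delta a_3}2,\qquad\delta q_2=-\frac{\delta a_2}2-3\varepsilon\,\delta b_3,\qquad\delta q_3=\frac{3\varepsilon\,\delta a_1-\delta a_3}2-3\varepsilon\,\delta b_2,\tag{19}$$
where $\delta a$ and $\delta b$ are the displacements of $\mathsf M_{t-3}$ and $\mathsf R_t$.

*The channel.* Displace $\mathsf M_t$ by $(0,Y_t,0)$ and $\mathsf R_t$ by $-V_tz^\perp/(2\varepsilon)$. By (18) and (19), these displacements form a channel, on which $P$ acts by
$$V_t\leftarrow Y_{t-1},\qquad Y_t\leftarrow\tfrac32V_t-\tfrac12Y_{t-3}.$$
The coefficients of $1/(1-\frac32y+\frac12y^3)$ are
$$g_k=\tfrac23k+\tfrac89+\tfrac19\big(-\tfrac12\big)^k,\qquad\text{so}\qquad\tfrac23(k+1)\le g_k\le k+1 .$$
A unit static input at $Y_{t'}$ produces $Y_t=V_{t+1}=g_{t-t'}$ for $t\ge t'$. A unit static input at $V_{t'}$ produces $V_{t'}=1$ and $Y_t=V_{t+1}=\frac32g_{t-t'}$. Passing to unit vectors multiplies these entries by fixed positive constants. Hence (6) holds with $\gamma$ depending only on $\varepsilon$.

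*Remaining static modes.* Substituting (18) into (19) shows that $(X_t,Z_t)$ is decoupled from $Y_t$. With $y$ denoting a unit delay, its recursion has the symbol
$$\begin{bmatrix}1-\frac12y^3&-\frac{3\varepsilon}2y^3\\[2pt]\frac{3\varepsilon}2(y-y^3)&1-\frac32y+\frac12y^3\end{bmatrix},$$
whose determinant is
$$(1-y)\Big[(1-y)\big(1+\tfrac12y\big)\big(1-\tfrac12y^3\big)+\tfrac94\varepsilon^2y^4(1+y)\Big].$$
At $\varepsilon=0$, the only zero of the bracket in the closed unit disc is the simple zero $y=1$. For small $\varepsilon>0$, it moves to $1+6\varepsilon^2+O(\varepsilon^4)$, outside the disc. The inverse symbol then has no pole in the closed disc except possibly a simple one at $y=1$, so its coefficients are bounded.

Thus the static response to an input at $\mathsf R_t$ or $\mathsf M_t$, $t\ge5$, grows at most linearly. The same holds for an input at an agent attached to the tetrahelix, because such an agent enters only a bounded number of the equations (18)–(19).

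Finally, consider an input at a tetrahelix agent with label $l_0$. Subtract the rigid motion $\xi$ in (17) from the response of every agent $l\ge l_0$. Rigid motions satisfy all the homogeneous static equations, so this introduces only bounded inputs at a bounded number of agents. The remainder decays geometrically on the tetrahelix and on the agents attached to it. It therefore drives (18)–(19) with a summable input, and the response again grows at most linearly. So does $\xi(p_l^*)$. This proves condition (iii) with $d=1$. $\square$
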